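\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gs}{g_{\mathrm{s}}}
\newcommand{\hgs}{\hat g_{\mathrm{s}}}
\newcommand{\wdes}{\omega_{\mathrm{d}}}
\newcommand{\nt}[1]{\|#1\|_t}

\title{\bf Exact Nadir elimination by grid-forming frequency shaping
in tightly connected networks, and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grid-forming frequency shaping control cancels the aggregate turbine dynamics so that the coherent approximation of a power network becomes first-order and has no frequency Nadir. The actual bus frequencies need not inherit this property. We replace the cancellation by an inequality between impulse responses, which a single inverter can meet, and prove that no bus frequency deviation ever exceeds its steady-state magnitude. The result allows heterogeneous generators, governor deadbands and saturation, and nonlinear lossy power flows with constant voltage magnitudes, bounded loading, and bounded resistance-to-reactance ratios. It requires a sufficiently large algebraic connectivity $\lambda$ and a bounded step whose net imbalance is comparable to its size. For the linear lossless model with at least two lightly damped generators, we also determine the price of the guarantee. The best worst-case distance of a Nadir-free Center of Inertia frequency from the first-order target is $\lambda^{-\kappa_*+o(1)}$, with an explicit $\kappa_*\in(1/2,1)$. Our decentralized control comes arbitrarily close to this exponent, and no inverter control, even a centralized or noncausal one, exceeds it. In the same setting, exact cancellation leaves a Nadir on networks of arbitrarily large connectivity.
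\end{abstract}

\section{Introduction}

As inverters displace synchronous generators, the frequency excursions that follow a sudden power imbalance become faster and deeper. Their deepest point, the Nadir, decides whether load is shed. Since relays act on locally measured frequency, it is the Nadir at each bus that matters, including the buses that host no inverter.

Inverters can remove the Nadir of an aggregate frequency by canceling the turbine dynamics~\cite{idroop,storage}. Jiang, Bernstein, Vorobev, and Mallada~\cite{source} brought this idea to grid-forming inverters. Their main theorem shows that the coherent dynamics of a linear lossless network takes the prescribed first-order form precisely when the inverter filters add up to the turbine transfer functions. The steady state and the Rate of Change of Frequency (RoCoF) can then be assigned. The passage to bus frequencies, however, rests on an approximation for tightly connected networks, while losses, deadbands, and inexact matching are examined by simulation.

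Later work has treated an inverter weakly coupled to a machine~\cite{weak}, the damping of inter-area modes when all buses have proportional dynamics~\cite{locus}, and the allocation of control effort with the matching condition relaxed to a least-squares tolerance~\cite{alloc}. The coherent approximation has been justified by error bounds for linear networks~\cite{mpm} and for nonlinear lossless networks without turbine states~\cite{blend}. A small error does not exclude a Nadir, because the distance between a first-order response and its limit tends to zero. What is needed is an error that remains small \emph{relative to that distance} for all time. We are not aware of such an estimate in the published literature, nor of a bound on what it must cost.

We obtain both by letting the inverters \emph{dominate} the turbines rather than match them. This is related to an observation in~\cite{droop} that, in an aggregate model, overestimating the turbine time constant preserves Nadir elimination. We first show that domination eliminates the Nadir at every bus of a sufficiently tightly connected nonlinear lossy network, for bounded steps that are not nearly balanced (Theorem~\ref{thm:main}). We then check that the control retains the stability guarantee of~\cite{source} (Theorem~\ref{thm:stab}). We finally prove that, in the linear model with lightly damped generators, its accuracy has the best possible exponent in the connectivity (Theorem~\ref{thm:opt}). The proofs draw on familiar tools: the splitting into Center of Inertia (CoI) motion and oscillations~\cite{pm}, energy functions with a cross term and quasi-steady-state corrections~\cite{khalil}, and comparison arguments for equations with nonnegative memory kernels~\cite{gls}.

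\section{Power System Model}

The network has $n$ buses, split as $\cN=\cG\uplus\cI$ into nonempty sets of generator and inverter buses. The deviations of angles, frequencies, and network powers from the initial equilibrium are $\theta$, $\omega=\dot\theta$, and $p_{\mathrm e}$, all zero for $t<0$. A step $u_0\in\mathbb R^n$ is applied at $t=0$, and $U:=\one^Tu_0$. Hats denote Laplace transforms, $|\cdot|$ is the Euclidean norm, and $(g*f)(t):=\int_{-\infty}^tg(t-t')f(t')\,dt'$. A set used as a subscript indicates a sum, as in $d_\cI:=\sum_{i\in\cI}d_i$.

\subsection*{1) Bus Dynamics}

\paragraph{a) Generator Dynamics.} For $i\in\cG$,
\begin{equation}\label{eq:gen}
m_i\dot\omega_i=u_{0,i}-p_{\mathrm e,i}-d_i\omega_i-g_i*f_i(\omega_i),
\qquad \hat g_i(s)=\frac{r_{\mathrm t,i}^{-1}}{\tau_is+1},
\end{equation}
with $m_i,d_i,r_{\mathrm t,i},\tau_i>0$. The governor characteristic $f_i$ is any nondecreasing $1$-Lipschitz function with $f_i(0)=0$, which covers deadbands and saturation. The governor is \emph{linear} if $f_i$ is the identity.

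\paragraph{b) Inverter Dynamics.} For $i\in\cI$, the imbalance $u_{0,i}-p_{\mathrm e,i}$ is mapped to $\omega_i$ by
\begin{equation}\label{eq:inv}
\hat h_i(s)=\Big(m_is+d_i-\hat g_i(s)+\frac{k\mu s}{\mu s+1}\Big)^{-1},
\qquad \hat g_i(s)=\sum_l\frac{\rho_{il}}{\sigma_ls+1},
\end{equation}
where the sum is finite, $m_i,d_i,\sigma_l,\mu>0$, and $k,\rho_{il}\ge0$. The optional term with gain $k$ is a washout damper, as used in power system stabilizers~\cite{kundur}. It equals $k-k/(\mu s+1)$, so \eqref{eq:inv} has the structure of~\cite[Theorem~1]{source}. We set
\[
a:=m_\cN,\quad b:=d_\cN,\quad \beta:=b/a,\quad \sigma:=\max_l\sigma_l,\quad \alpha:=1/\sigma,\quad \gs:=g_\cI-g_\cG .
\]
The design of~\cite{source} corresponds to $k=0$ and zero surplus, $\gs=0$.

\subsection*{2) Network Dynamics}

For a weighted Laplacian $L$, let $\lambda_2(L)$ be its second smallest eigenvalue and $|x|_L:=|L^{1/2}x|$.

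\begin{defi}[$(\lambda,K)$-network]
The network is a $(\lambda,K)$-network if $p_{\mathrm e}=L\theta+\Phi(\theta)$, where $L$ is an undirected weighted Laplacian with $\lambda_2(L)\ge\lambda$, $\Phi$ is continuously differentiable, $\Phi(0)=0$, and
\begin{equation}\label{eq:net}
|\Phi'(\theta)x|\le K\big(\lambda^{-1/2}+|\theta|_L\big)|x|_L,\qquad\forall\theta,x\in\mathbb R^n .
\end{equation}
It is lossless if $\one^T\Phi\equiv0$.
\end{defi}

The \emph{linear model}, which is that of~\cite{source}, has $\Phi=0$ and linear governors.

\begin{rem}[Nonlinear lossy power flows]
With constant voltage magnitudes, $p_{\mathrm e}=P(\theta_0+\theta)-P(\theta_0)$, where $\theta_0$ holds the initial angles and
\[
P_i(\theta)=\sum_j\tilde b_{ij}(\sin\theta_{ij}-\varrho_{ij}\cos\theta_{ij}),\qquad\theta_{ij}:=\theta_i-\theta_j .
\]
Here $\tilde b_{ij}=|V_i||V_j|b_{ij}\ge0$ is the voltage-weighted susceptance and $\varrho_{ij}\in[0,\varrho]$ is the resistance-to-reactance ratio. Suppose that $|\theta_{0,ij}|\le\pi/3$ on all lines, and that the Laplacian $L$ with weights $\tilde b_{ij}\cos\theta_{0,ij}\ge\tilde b_{ij}/2$ has $\lambda_2(L)\ge\lambda$. By the Cauchy--Schwarz inequality,
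\[
|\Phi'(\theta)x|\le2\sum_{\{i,j\}}\tilde b_{ij}\big((1+\varrho)|\theta_{ij}|+\varrho|\theta_{0,ij}|\big)|x_{ij}|
\le4\big((1+\varrho)|\theta|_L+\varrho|\theta_0|_L\big)|x|_L .
\]
Let $p_{0,i}:=\sum_j\tilde b_{ij}\sin\theta_{0,ij}$ be the initial loading. Since $y^2\cos y\le y\sin y$ for $|y|\le\pi/3$ and $\one^Tp_0=0$, we have $|\theta_0|_L^2\le\theta_0^Tp_0\le\lambda^{-1/2}|p_0||\theta_0|_L$. Thus \eqref{eq:net} holds with $K=4\max\{1+\varrho,\varrho|p_0|\}$, whatever the topology.
\end{rem}

\subsection*{3) Closed-Loop Dynamics}

Let $M:=\mathrm{diag}(m_i)$, $D:=\mathrm{diag}(d_i)$, $m:=M\one$, and let $E$ be the diagonal indicator matrix of $\cI$. The CoI frequency is $\bar\omega:=m^T\omega/a$. Oscillations around it lie in $X:=\{x:m^Tx=0\}$, and their damping is measured by
\begin{equation}\label{eq:gamma}
\gamma:=\tfrac12\min\{x^T(D+kE)x:\ x\in X,\ x^TMx=1\}\ \ge\ \min_{i\in\cN}\frac{d_i}{2m_i}.
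\end{equation}
The static response of bus $i$ is $S_i(\omega):=d_i\omega+r_{\mathrm t,i}^{-1}f_i(\omega)$ for $i\in\cG$ and $S_i(\omega):=(d_i-\hat g_i(0))\omega$ for $i\in\cI$. We write $S:=S_\cN$.

For $K\ge1$, a step is \emph{$K$-admissible} if $0<|u_0|\le K\min\{1,|U|\}$. This includes every nonzero step of norm at most $K$ whose entries have one sign. Some such restriction is necessary: in the linear model, a nonzero step with $U=0$ moves the frequencies although their steady-state deviation is zero.

\section{Grid-forming Frequency Shaping Control}

The following theorem replaces the matching condition $\gs=0$ by an inequality and draws conclusions about the network itself.

\begin{thm}[Nadir elimination at every bus]\label{thm:main}
Fix the parameters $m_i,d_i,r_{\mathrm t,i},\tau_i,\sigma_l,k$, together with $K\ge1$ and $\kappa\in[1/2,1)$, such that
\begin{equation}\label{eq:rates}
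\sigma>\max_{i\in\cG}\tau_i,\qquad\alpha<\gamma,\qquad2\kappa(\beta-\gamma)<\beta-\alpha .
\end{equation}
There are $\lambda_0$ and $C$, depending only on these data, with the following property. Let $\lambda\ge\lambda_0$, $\mu=\lambda^{-1/2}\ln\lambda$, and
\begin{equation}\label{eq:dom}
\hat g_\cI(0)\le d_\cI,\qquad\gs(t)\ge\lambda^{-\kappa}e^{-\alpha t},\quad\forall t\ge0 .
\end{equation}
Then, for every $(\lambda,K)$-network, all governors $f_i$, and every $K$-admissible step:
\begin{enumerate}
\item[(i)] \emph{Steady state.} All $\omega_i(t)$ converge to a common $\omega_*$, and $|\omega_*-S^{-1}(U)|\le C|U|/\lambda$. If the network is lossless, $\omega_*=S^{-1}(U)$.
\item[(ii)] \emph{No Nadir.} $|\omega_i(t)|<|\omega_*|$ for all $i\in\cN$ and all $t\ge0$.
\item[(iii)] \emph{RoCoF.} $|U|/a\le\sup_{t\ge0}|\dot{\bar\omega}(t)|\le(1+C\mu)|U|/a$.
\item[(iv)] \emph{Shape.} If the governors are linear, then, with $a_\mu:=a+k\mu|\cI|$,
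\[
\sup_{t\ge0}\Big|\bar\omega(t)-\frac Ub\big(1-e^{-bt/a_\mu}\big)\Big|\le C|U|\,\hgs(0).
\]
\end{enumerate}
The same $\lambda_0$ and $C$ serve for all $(m_i,d_i)_{i\in\cN}$ in a neighborhood of the given values.
\end{thm}

For $\kappa=1/2$, the last condition in \eqref{eq:rates} reduces to $\alpha<\gamma$. We prepare the proof with a change of coordinates and two lemmas. Of the hypotheses \eqref{eq:rates} and \eqref{eq:dom}, this preparation uses only $\hat g_\cI(0)\le d_\cI$, which also bounds every $\rho_{il}$.

\paragraph{Conventions.} Put $\delta:=\lambda^{-1/2}$, so that $\mu=\delta\ln\lambda$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the fixed data. We always take $\lambda$ large, so $\mu^2\le\delta\le\mu$ and both $\mu$ and $\delta/\mu$ are as small as needed. Dividing all signals by $U$ replaces $f_i$ by $f_i(U\,\cdot)/U$, again a governor characteristic, and $\Phi$ by $\Phi(U\,\cdot)/U$, which satisfies \eqref{eq:net} with constant $\sqrt nK^2$. Hence we assume $U=1$ and $|u_0|\le K$.

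\paragraph{Equilibrium.} The difference quotients of $S$ lie in $[d_\cG,C]$. Given $\theta\in X$, put $\omega_\theta:=S^{-1}(1-\one^T\Phi(\theta))$ and let $\theta'\in X$ solve
\[
L\theta'=u_0-\Phi(\theta)-(S_i(\omega_\theta))_{i\in\cN},
\]
whose right side is orthogonal to $\one$. Then $|\theta'|_L\le C_0\delta(1+|\Phi(\theta)|)$ for a constant $C_0$. On the ball $|\theta|_L\le2C_0\delta$, \eqref{eq:net} shows that $\Phi$ is $C\delta$-Lipschitz for $|\cdot|_L$ and that $|\Phi|\le C\delta^2$. So $\theta\mapsto\theta'$ maps this ball into itself with Lipschitz constant $C\delta^2<1$. Its fixed point $\theta_*$ and $\omega_*:=\omega_{\theta_*}$ form a synchronous equilibrium, with
\begin{equation}\label{eq:equil}
|\theta_*|_L\le C\delta,\qquad|\Phi(\theta_*)|+|\omega_*-S^{-1}(1)|\le C\delta^2,\qquad c\le\omega_*\le C .
\end{equation}
In the lossless case $\omega_*=S^{-1}(1)$.

\paragraph{Error coordinates.} Let $\Pi:=I-\one m^T/a$, and let $\Lambda$ be the filter $1/(\mu s+1)$. Define
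\begin{gather*}
w:=\omega_*-\bar\omega,\qquad x:=\Pi\theta-\theta_*,\qquad v:=\dot x=\omega-\bar\omega\one,\\
N:=\Phi(\theta_*+x)-\Phi(\theta_*),\qquad\chi:=\bar\omega\one-\Lambda\omega .
\end{gather*}
Thus $\omega_*-\omega_i=w-v_i$, and $w=\omega_*$, $v=0$ for $t\le0$. The washout signal is $\omega-\Lambda\omega=v+\chi$. By \eqref{eq:net}, $\Phi$ is invariant under shifts along $\one$. Subtracting the equilibrium from \eqref{eq:gen} and \eqref{eq:inv} therefore gives
\begin{gather}
M\dot\omega=-Lx-N+wD\one-Dv-kE(v+\chi)+y,\label{eq:err}\\
y_i:=g_i*\big(f_i(\omega_*)-f_i(\omega_i)\big)\quad(i\in\cG),\qquad y_i:=-g_i*(w-v_i)\quad(i\in\cI).\nonumber
\end{gather}
Let $z$ collect $w$, the turbine states $y_i$ for $i\in\cG$, and the lag states $\sigma_l^{-1}e^{-t/\sigma_l}*(w-v_i)$ for $i\in\cI$. Applying $\Pi M^{-1}$ to \eqref{eq:err} yields
\begin{equation}\label{eq:fast}
\dot v+Bv+Ax=F-\Pi M^{-1}(N+kE\chi),
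\end{equation}
where $A:=M^{-1}L$, $B:=\Pi M^{-1}(D+kE)$, and $F:=\Pi M^{-1}(wD\one+y)$ is linear in $z$ with bounded coefficients. On $X$ with the inner product $x^TMx'$, the operators $A$ and $B$ are self-adjoint, with $A\succeq\lambda/\max_im_i$ and $2\gamma\preceq B\preceq C$. In particular, $|x|\le C\delta|x|_L$ on $X$.

The washout signal also equals $\mu\frac{d}{dt}\Lambda\omega=-\mu(\dot w\one+\dot\chi)$. Summing the rows of \eqref{eq:err} thus yields
\begin{equation}\label{eq:slow}
a_\mu\dot\eta=-bw-\one^Ty+\one^TN,\qquad\eta:=w-a_\mu^{-1}\one^T(Dx-k\mu E\chi).
\end{equation}
For a fixed $\nu\in[0,\gamma)$, we measure signals by
\[
\nt f:=\operatorname*{ess\,sup}_{0\le t'\le t}e^{-\nu(t-t')}|f(t')| .
\]

\begin{lem}[Stiff damped oscillators]\label{lem:osc}
Let $A$ and $B$ be self-adjoint operators on a Euclidean space, with $A\succeq\lambda'$ and $2\gamma\preceq B\preceq\bar\gamma$, and let $0\le\nu<\gamma$. Suppose that $\dot p=q+r_1$ and $\dot q=-Ap-Bq+r_2$, and put $W:=(|A^{1/2}p|^2+|q|^2)^{1/2}$. If $\lambda'$ is large enough, then
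\[
\nt W\le C\big(e^{-\nu t}W(0)+\nt{A^{1/2}r_1}+\nt{r_2}\big).
\]
The threshold for $\lambda'$ and the constant depend only on $\nu,\gamma,\bar\gamma$.
\end{lem}

\begin{proof}
First let $r_1=r_2=0$, and put $V:=W^2+2\gamma\langle p,q\rangle=(1+O(\lambda'^{-1/2}))W^2$. Then
\[
\dot V=-2\langle q,Bq\rangle+2\gamma\big(|q|^2-|A^{1/2}p|^2-\langle p,Bq\rangle\big)\le-\big(2\gamma-O(\lambda'^{-1/2})\big)W^2 .
\]
Hence $W(t)\le2e^{-(\nu+\gamma)t/2}W(0)$ for large $\lambda'$. Since $(\nu+\gamma)/2>\nu$, variation of constants gives the general case.
\end{proof}

\begin{lem}[Size of the oscillations]\label{lem:rip}
Suppose that $|x|_L\le\mu$ on $[0,t]$, or that $\Phi=0$. With $R(t):=e^{-\nu t}+\nt z$,
\begin{gather*}
\nt v\le C(\delta e^{-\nu t}+\mu^2R),\qquad\nt{L^{1/2}x}\le C\delta R,\qquad\nt{\dot z}\le CR,\\
\nt x+\nt N+\mu\nt\chi\le C\mu^2R .
\end{gather*}
Consequently, by \eqref{eq:slow},
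\begin{equation}\label{eq:slow2}
\eta=w+O(\mu^2R),\qquad a_\mu\dot\eta+b\eta=-\one^Ty+O(\mu^2R).
\end{equation}
\end{lem}

\begin{proof}
On $[0,t]$, $\omega$ is twice continuously differentiable and $\dot z$ is Lipschitz, so all norms below are finite. Put $\Gamma:=\nt{L^{1/2}v}+\nt{\dot v}$. From \eqref{eq:net} and \eqref{eq:equil},
\begin{equation}\label{eq:l1}
\nt v\le C\delta\Gamma,\qquad\nt N\le C\mu\nt{L^{1/2}x},\qquad\nt{\dot N}\le C\mu\Gamma .
\end{equation}
We have $\chi=-\mu(\Lambda\dot w)\one-\Lambda v$ and $\dot\chi=-(\dot w(0)e^{-t/\mu}+\mu\Lambda\ddot w)\one-(v-\Lambda v)/\mu$, where derivatives are taken on $t\ge0$. Since $\nt{\Lambda f}\le2\nt f$ when $\nu\mu\le1/2$,
\begin{equation}\label{eq:l2}
\nt\chi\le C(\mu\nt{\dot z}+\delta\Gamma),\qquad\nt{\dot\chi}\le C\big(e^{-\nu t}+\mu\nt{\ddot z}+(\delta/\mu)\Gamma\big).
\end{equation}
Let $\Xi:=\nt z+\Gamma+\nt N+\nt\chi$. Solving \eqref{eq:fast} for $Ax$ gives the first bound below. The row sum of \eqref{eq:err}, the first-order equations of the turbine and lag states, and their derivatives give the other two:
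\begin{equation}\label{eq:l3}
\nt{L^{1/2}x}\le C\delta\Xi,\qquad\nt{\dot z}\le C\Xi,\qquad
\nt{\ddot z}\le C\big(\nt{\dot z}+\Gamma+\nt{\dot N}+\nt{\dot\chi}\big).
\end{equation}
By \eqref{eq:l1}--\eqref{eq:l3}, $\nt N+\nt\chi\le C\mu\Xi$. Absorbing this term, and then the term $C\mu\nt{\ddot z}$, we get
\begin{equation}\label{eq:l4}
\Xi+\nt{\ddot z}\le C(R+\Gamma).
\end{equation}

Now differentiate \eqref{eq:fast} and apply Lemma~\ref{lem:osc} with
\[
p=v-A^{-1}\dot F,\quad q=\dot v,\quad r_1=-A^{-1}\ddot F,\quad r_2=-\Pi M^{-1}(\dot N+kE\dot\chi).
\]
Here $W(0)\le C$, because $v(0)=0$, $\dot\omega(0)=M^{-1}u_0$, and $|\dot z(0)|\le C$. Therefore
\begin{align*}
\Gamma&\le C\big(e^{-\nu t}+\delta\nt{\dot z}+\delta\nt{\ddot z}+\nt{\dot N}+\nt{\dot\chi}\big)\\
&\le C\big(e^{-\nu t}+\mu R+(\mu+\delta/\mu)\Gamma\big).
\end{align*}
As $\mu+\delta/\mu\to0$, it follows that $\Gamma\le C(e^{-\nu t}+\mu R)$. Then \eqref{eq:l4} gives $\Xi\le CR$, and \eqref{eq:l1}--\eqref{eq:l3} give all the claims.
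\end{proof}

We also need the fact that a smooth kernel averages the oscillations out. Since $v=\dot x$, integration by parts gives
\begin{equation}\label{eq:parts}
(g*v_i)(t)=g(0)x_i(t)-g(t)x_i(0)+\int_0^t\dot g(t-t')x_i(t')\,dt' .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\epsilon:=\lambda^{-\kappa}$, so that $\mu^2/\epsilon\to0$. The last condition in \eqref{eq:rates} says that $(1-\vartheta)\beta+\vartheta\alpha<\gamma$ for $\vartheta=1/(2\kappa)\le1$. Fix $\vartheta\in(0,1/(2\kappa))$ for which this remains true, and take
\[
\nu:=\max\{\alpha,(1-\vartheta)\beta+\vartheta\alpha\}<\gamma .
\]
Let $[0,T)$ be the maximal interval on which the solution exists and
\begin{equation}\label{eq:boot}
|v|<w/2,\qquad w<2\omega_*,\qquad|x|_L<\mu .
\end{equation}
By \eqref{eq:equil}, $T>0$. Steps 1--3 take place on $[0,T)$.

\emph{Step 1: A common scale.} Let $\psi:=e^{-\alpha t}*w$. Then $\dot\psi=w-\alpha\psi$ and $\psi(0)=\omega_*/\alpha$. Since $0<w<2\omega_*$,
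\begin{equation}\label{eq:psi}
ce^{-\alpha t}\le\psi(t)\le C,\qquad\psi(t')\le e^{\alpha(t-t')}\psi(t)\quad\text{for }0\le t'\le t .
\end{equation}
Every turbine and lag kernel is at most $Ce^{-\alpha t}$, and $0<\omega_*-\omega_i<2w$. Hence $|z|\le C(w+\psi)$. With $\varpi:=w/\psi$, \eqref{eq:psi} and $\nu\ge\alpha$ give
\[
R(t)\le C\big(1+\max_{[0,t]}\varpi\big)\psi(t).
\]
We have $\varpi(0)=\alpha$. If the maximum is attained at some $t_1>0$, then at $t_1$ Lemma~\ref{lem:rip} gives
\[
0\le\dot\varpi=\dot w/\psi-\varpi^2+\alpha\varpi\le C(1+\varpi)-\varpi^2 .
\]
So $\varpi\le C$ and $R\le C\psi$. Lemma~\ref{lem:rip} now yields
\begin{equation}\label{eq:scale}
w\le C\psi,\qquad|v|\le C(\delta e^{-\nu t}+\mu^2\psi)\le C\delta,\qquad|x|\le C\mu^2\psi,\qquad|x|_L\le C\delta,
\end{equation}
and \eqref{eq:slow2} holds with $\psi$ in place of $R$.

\emph{Step 2: Upper bound on $w$.} For $i\in\cG$ we have $y_i\ge0$, as $f_i$ is nondecreasing. Thus
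\begin{equation}\label{eq:upper}
a_\mu\dot\eta+b\eta\le g_\cI*(w+|v|)+C\mu^2\psi .
\end{equation}
The kernel $g_\cI$ is nonnegative with integral at most $d_\cI$. So $Y:=\sup_{t<T}w$ satisfies $Y\le\max\{\omega_*,Yd_\cI/b\}+C\delta$. Since $d_\cI<b$,
\begin{equation}\label{eq:wup}
w\le\omega_*+C\delta .
\end{equation}

\emph{Step 3: Lower bound on $w$.} For $i\in\cI$, put $g_i^0:=g_ig_\cG/g_\cI$. These kernels sum to $g_\cG$, and the kernels $g_i-g_i^0$ are nonnegative and sum to $\gs$. For $i\in\cG$, the Lipschitz bound on $f_i$ gives $y_i\le g_i*(w-v_i)$. Using $w-v_i\ge w/2$, we obtain
\[
-\one^Ty\ge\tfrac12\gs*w+\sum_{i\in\cG}g_i*v_i-\sum_{i\in\cI}g_i^0*v_i .
\]
The first term is at least $\epsilon\psi/2$ by \eqref{eq:dom}. Each of $g_i$, $g_\cG$, and $g_\cI$ is a nonnegative combination of exponentials with fixed rates, so it satisfies $|\dot g|\le Cg$. Hence every kernel $g$ in the two sums satisfies $|g|+|\dot g|\le Cg_\cG$. Since $g_\cG$ decays at the rate $1/\max_i\tau_i>\alpha$, \eqref{eq:parts}, \eqref{eq:psi}, and \eqref{eq:scale} show that both sums are $O(\mu^2\psi)$. Therefore
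\[
a_\mu\dot\eta+b\eta\ge(\epsilon/2-C\mu^2)\psi\ge\epsilon\psi/4 .
\]
Also $\dot\psi\le w\le C\psi$. For a small constant $c_1>0$, the function $\tilde\eta:=\eta-c_1\epsilon\psi$ thus satisfies $a_\mu\dot{\tilde\eta}+b\tilde\eta\ge0$ and $\tilde\eta(0)\ge\omega_*/2$. As $b/a_\mu\le\beta$, we get $\tilde\eta\ge\omega_*e^{-\beta t}/2$. Together with $w=\eta+O(\mu^2\psi)$, this gives
\begin{equation}\label{eq:wlow}
w\ge c\,(e^{-\beta t}+\epsilon\psi).
\end{equation}

\emph{Step 4: No Nadir.} By \eqref{eq:psi} and \eqref{eq:wlow},
\[
w\ge c(e^{-\beta t})^{1-\vartheta}(\epsilon e^{-\alpha t})^{\vartheta}\ge c\epsilon^\vartheta e^{-\nu t}.
\]
Combining this with \eqref{eq:scale} and \eqref{eq:wlow}, we find that, on $[0,T)$ and for large $\lambda$,
\begin{equation}\label{eq:rel}
|v|/w\le C\big(\lambda^{\kappa\vartheta-1/2}+\mu^2/\epsilon\big)\le1/4 .
\end{equation}
If $T$ were finite, the state would be bounded on $[0,T)$ and the solution would extend past $T$. By \eqref{eq:scale} and \eqref{eq:wup}--\eqref{eq:rel}, all inequalities in \eqref{eq:boot} would still be strict at $T$, contradicting maximality. Hence $T=\infty$, and
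\[
0<w-v_i=\omega_*-\omega_i\le\omega_*+C\delta<2\omega_*,
\]
which proves (ii).

\emph{Step 5: Steady state.} Let $Y_\infty:=\limsup_{t\to\infty}w$. Then $\limsup\psi\le Y_\infty/\alpha$, and \eqref{eq:slow2}, \eqref{eq:scale}, and \eqref{eq:upper} give $Y_\infty\le(d_\cI/b+C\mu^2)Y_\infty$. So $w$, $\psi$, and $v$ tend to zero. With \eqref{eq:equil}, this proves (i).

\emph{Step 6: RoCoF.} Since $|v|+|\chi|+|\Phi(\theta)|\le C\mu$, the sum of the bus equations reads
\[
a\dot{\bar\omega}=J+O(\mu),\qquad J:=1-b\bar\omega+g_\cI*\bar\omega-\sum_{i\in\cG}g_i*f_i(\bar\omega).
\]
Almost everywhere, $\frac d{dt}f_i(\bar\omega)=\phi_i\dot{\bar\omega}$ with a measurable $\phi_i(t)\in[0,1]$. Hence
\[
\dot J=-b\dot{\bar\omega}+\int_0^t\Big[g_\cI(t-t')-\sum_{i\in\cG}g_i(t-t')\phi_i(t')\Big]\dot{\bar\omega}(t')\,dt' .
\]
The bracket lies between $0$ and $g_\cI(t-t')$, so $|a\dot J+bJ|\le d_\cI\sup|J|+C\mu$. As $J$ is bounded and $J(0)=1$, we get $\sup|J|\le\max\{1,(d_\cI/b)\sup|J|+C\mu\}$, whence $\sup|J|\le1$. Together with $\dot{\bar\omega}(0)=1/a$, this proves (iii).

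\emph{Step 7: Shape.} For linear governors, \eqref{eq:parts} gives
\begin{equation}\label{eq:lin}
-\one^Ty=\gs*w+O\big(\max_{[0,t]}|x|\big).
\end{equation}
Note that $\hgs(0)\ge\sigma\epsilon\ge\mu^2$. Thus $a_\mu\dot\eta+b\eta=O(\hgs(0))$ and $w=\omega_*e^{-bt/a_\mu}+O(\hgs(0))$. Finally, $\omega_*=1/(b-\hgs(0))+O(\delta^2)=1/b+O(\hgs(0))$, which proves (iv).

All constants depend on $(m_i,d_i)$ only through positive upper and lower bounds and the slack in \eqref{eq:rates}. Since $\beta$ and $\gamma$ are continuous in these parameters, the constants are locally uniform.
\end{proof}

Condition \eqref{eq:dom} leaves considerable freedom. We single out two tunings, both available when $|\cI|=1$.
\begin{itemize}
\item \emph{Dominating all turbines with one lag.} Take $k=0$ and $\kappa=1/2$. Give one inverter $j$ the filter $\hat g_j(s)=\rho/(\sigma s+1)$, and give the others none. Conditions \eqref{eq:rates} and \eqref{eq:dom} hold if
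\begin{equation}\label{eq:one}
\sigma>\max\Big\{\max_{i\in\cG}\tau_i,\ \max_{i\in\cN}\frac{2m_i}{d_i}\Big\},\qquad
\frac\rho\sigma\ge\sum_{i\in\cG}\frac1{r_{\mathrm t,i}\tau_i}+\lambda^{-1/2},\qquad d_j\ge\rho .
\end{equation}
This uses one filter state for any number of turbines and needs only bounds on their parameters. The difference $d_j-\rho$ remains free to set the steady state. The response need not be close to first-order.

\item \emph{Matching the turbines and adding a weak slow lag.} Let the target be $1/(a^\circ s+b^\circ)$, with $a^\circ>m_\cG$ and $b^\circ>d_\cG+\hat g_\cG(0)$. Choose $m_i^\circ>0$ for $i\in\cI$ with $m^\circ_\cI=a^\circ-m_\cG$, and set
\begin{equation}\label{eq:two}
m_i=m_i^\circ-k\mu,\qquad d_i=\frac{b^\circ-d_\cG+\sigma\lambda^{-\kappa}}{|\cI|},\qquad
\hat g_i(s)=\frac1{|\cI|}\Big(\hat g_\cG(s)+\frac{\sigma\lambda^{-\kappa}}{\sigma s+1}\Big).
\end{equation}
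Then \eqref{eq:dom} holds, $d_i>\hat g_i(0)$, $a_\mu=a^\circ$, and $\hgs(0)=\sigma\lambda^{-\kappa}$. For linear governors, $S(\omega)=b^\circ\omega$, so the added lag does not move the steady state.
\end{itemize}

\section{Stability and Optimality Analysis}

This section concerns the linear model. We first record that overestimating the connectivity cannot destabilize it. The result extends~\cite[Theorem~2]{source} to the law \eqref{eq:inv} by the standard passivity argument.

\begin{thm}[Stability at any connectivity]\label{thm:stab}
Let $d_i>\hat g_i(0)$ for all $i\in\cI$. For every connected network and all $k\ge0$ and $\mu>0$, the linear model is exponentially stable modulo a common shift of the angles.
\end{thm}

\begin{proof}
Consider a mode $e^{st}$ with $\operatorname{Re}s\ge0$, frequency amplitude $\omega$, and relative angle amplitude $x$, so that $sx=\Pi\omega$. All filters are stable, so their states are determined by $\omega$, and $\hat h_i^{-1}(s)\omega_i+(Lx)_i=0$. Here $\hat h_i^{-1}(s):=m_is+d_i+\hat g_i(s)$ for $i\in\cG$. Multiplying by the conjugate of $\omega_i$ and summing gives
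\[
\sum_{i\in\cN}\operatorname{Re}\hat h_i^{-1}(s)\,|\omega_i|^2+\operatorname{Re}s\,|x|_L^2=0 .
\]
We have $\operatorname{Re}\hat h_i^{-1}(s)\ge d_i$ on $\cG$ and $\operatorname{Re}\hat h_i^{-1}(s)\ge d_i-\hat g_i(0)>0$ on $\cI$. Hence $\omega=0$, then $Lx=0$, and finally $x=0$.
\end{proof}

We now ask how closely a Nadir-free response can follow the target. Fix $a^\circ$, $b^\circ$, and $m_i^\circ$ as for \eqref{eq:two}, put $m_i^\circ:=m_i$ for $i\in\cG$, and let
\[
\beta^\circ:=\frac{b^\circ}{a^\circ},\qquad\wdes(t):=\frac U{b^\circ}\big(1-e^{-\beta^\circ t}\big),\qquad
\bar\omega^\circ:=\frac1{a^\circ}\sum_{i\in\cN}m_i^\circ\omega_i .
\]
The weights in the CoI frequency $\bar\omega^\circ$ do not depend on the controller. The \emph{overshoot} and the \emph{tracking error} of a response are
\[
e_{\mathrm{os}}:=\sup_{t\ge0,\,i\in\cN}\max\Big\{\frac{\omega_i(t)}U-\frac1{b^\circ},\,0\Big\},\qquad
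e_{\mathrm{tr}}:=\sup_{t\ge0}\frac{|\bar\omega^\circ(t)-\wdes(t)|}{|U|}.
\]
For $|\cG|\ge2$, the damping of the oscillations among the generators alone is
\begin{equation}\label{eq:gstar}
\gamma_*:=\tfrac12\min\Big\{\sum_{i\in\cG}d_i\xi_i^2:\ \sum_{i\in\cG}m_i\xi_i=0,\ \sum_{i\in\cG}m_i\xi_i^2=1\Big\}.
\end{equation}
We call the generators \emph{lightly damped} if $2\gamma_*<\beta^\circ$. This holds whenever two of them have $d_i/m_i<\beta^\circ$, as one sees by supporting $\xi$ on those two.

\begin{thm}[The price of Nadir elimination]\label{thm:opt}
Consider the linear model with $|\cG|\ge2$ and $2\gamma_*<\beta^\circ$, and let
\[
\kappa_*:=\frac{\beta^\circ}{2(\beta^\circ-\gamma_*)}\in(1/2,1).
\]
The following hold for all sufficiently large $\lambda$, with $c,C>0$ independent of $\lambda$.
\begin{enumerate}
\item[(a)] Fix $K\ge1$ and $\kappa\in[1/2,\kappa_*)$. For suitable $k$ and $\sigma$ independent of $\lambda$, the tuning \eqref{eq:two} with $\mu=\lambda^{-1/2}\ln\lambda$ gives
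\[
\omega_*=U/b^\circ,\qquad e_{\mathrm{os}}=0,\qquad e_{\mathrm{tr}}\le C\lambda^{-\kappa}
\]
for every network with $\lambda_2(L)\ge\lambda$ and every $K$-admissible step.
\item[(b)] There are a network with $\lambda_2(L)=\lambda$ and a unit step at one generator such that, for all piecewise continuous inverter frequency signals on $[0,\infty)$,
\[
e_{\mathrm{os}}+e_{\mathrm{tr}}\ge c\lambda^{-\kappa_*}.
\]
\item[(c)] Fix an exactly matched law \eqref{eq:inv}, that is, one with $k=0$, $\gs=0$, $m_i=m_i^\circ$, and $b=b^\circ$. For the network and step in (b), it gives $\omega_*=1/b^\circ$ and $e_{\mathrm{os}}\ge c\lambda^{-\kappa_*}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part (a).} As $\lambda\to\infty$, the inverter parameters in \eqref{eq:two} tend to $m_i=m_i^\circ$ and $d_i=(b^\circ-d_\cG)/|\cI|$. For these limits $\beta=\beta^\circ$, and $\gamma\to\gamma_*$ as $k\to\infty$. Indeed, vectors supported on $\cG$ show that $\gamma\le\gamma_*$. A minimizer in \eqref{eq:gamma} therefore has $k|Ex|^2\le2\gamma_*$, so every limit point of minimizers is feasible in \eqref{eq:gstar}.

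Since $2\kappa(\beta^\circ-\gamma_*)<\beta^\circ$, we can fix $k$ and then $\sigma$ so large that the limiting parameters satisfy \eqref{eq:rates}. By local uniformity, Theorem~\ref{thm:main} applies to \eqref{eq:two} for large $\lambda$. Its parts (i) and (ii) give $\omega_*=U/b^\circ$ and $e_{\mathrm{os}}=0$. Part (iv) gives the bound on $e_{\mathrm{tr}}$, because $a_\mu=a^\circ$, $b-b^\circ=\hgs(0)=\sigma\lambda^{-\kappa}$, and $|\bar\omega^\circ-\bar\omega|\le C\mu\delta|U|$ by \eqref{eq:scale}.

\emph{Part (b).} We build a network with a mode that the inverters cannot suppress without moving the CoI. In this part, vectors and matrices are indexed by $\cG$, and the letters $x,y,z$ are defined afresh.

Let $\xi$ attain \eqref{eq:gstar}, so that $D\xi=2\gamma_*M\xi+\ell m$ for a Lagrange multiplier $\ell$. Apply the unit step at a generator with $\xi_i\ne0$. Join each $i\in\cG$ to each $j\in\cI$ by a line of weight $\Omega^2m_im_j^\circ/m_\cI^\circ$. The graph is connected, so $\lambda_2(L)$ is a fixed positive multiple of $\Omega^2$. Choose $\Omega$ so that $\lambda_2(L)=\lambda$.

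Assume that $\Delta:=e_{\mathrm{os}}+e_{\mathrm{tr}}$ is finite. Put
\[
\varepsilon:=\bar\omega^\circ-\wdes,\qquad x_i:=\theta_i-\int_0^t\bar\omega^\circ,\qquad z_i:=\omega_i-\wdes,\qquad y_i:=g_i*z_i,
\]
with $\wdes=0$ for $t<0$. Then $|\varepsilon|\le\Delta$, $x(0)=z(0)=y(0)=0$, and the generator equations become
\begin{equation}\label{eq:zd}
\dot x=z-\varepsilon\one,\qquad M\dot z+Dz+\Omega^2\Big(M+\frac{mm^T}{m_\cI^\circ}\Big)x=Q-y,
\end{equation}
where $Q_i:=u_{0,i}-m_i\dot\omega_{\mathrm d}-d_i\wdes-g_i*\wdes$. The function $Q$ and its first two derivatives are bounded independently of $\Omega$, and $\xi^TQ(0)=\xi^Tu_0\ne0$.

The operator $A:=\Omega^2(I+\one m^T/m_\cI^\circ)$ is self-adjoint for the $M$-inner product, with eigenvalues $\Omega^2$ and $\Omega_1^2:=\Omega^2a^\circ/m_\cI^\circ$. Apply Lemma~\ref{lem:osc} with $\nu=0$, $B=M^{-1}D$, and
\[
p=x-A^{-1}M^{-1}(Q-y),\quad q=z,\quad r_1=-\varepsilon\one-A^{-1}M^{-1}(\dot Q-\dot y),\quad r_2=0 .
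\]
Since $|y|+|\dot y|\le C\nt z$, we get $\nt W\le C(\Omega^{-1}+\Omega\Delta+\Omega^{-1}\nt W)$. For large $\Omega$ it follows that
\begin{equation}\label{eq:Z}
|z|+\Omega|x|+|y|+|\dot y|\le CZ,\qquad Z:=\Omega^{-1}+\Omega\Delta .
\end{equation}

Let $\Omega':=(\Omega^2-\gamma_*^2)^{1/2}$ and $s_0:=-\gamma_*+\boldsymbol j\Omega'$, where $\boldsymbol j^2=-1$, so that $|s_0|=\Omega$. The operator $\cJ[f](t):=\int_0^te^{s_0(t-t')}f(t')\,dt'$ satisfies
\begin{equation}\label{eq:J}
|\cJ[f]|\le\gamma_*^{-1}\sup|f|,\qquad s_0\cJ[f]=\cJ[\dot f]-f+e^{s_0t}f(0).
\end{equation}
In particular, $\cJ[Q]$ and $\cJ[\dot Q]$ are $O(\Omega^{-1})$, and $s_0\cJ[y]=O(Z)$. Applying \eqref{eq:J} to $m^Tx$ and $m^Tz$, and using \eqref{eq:zd} and \eqref{eq:Z}, gives
\[
s_0\cJ[m^Tx]=\cJ[m^Tz]+O(Z/\Omega),\qquad s_0\cJ[m^Tz]=-\Omega_1^2\cJ[m^Tx]+O(Z).
\]
Hence $(s_0^2+\Omega_1^2)\cJ[m^Tz]=O(\Omega Z)$. As $|s_0^2+\Omega_1^2|\ge\Omega_1^2-\Omega^2=\Omega^2m_\cG/m_\cI^\circ$, we conclude that $s_0\cJ[m^Tz]=O(Z)$.

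The modal coordinate $\zeta:=\xi^TMx$ satisfies $\dot\zeta=\xi^TMz$, $\zeta(0)=\dot\zeta(0)=0$, and
\[
\ddot\zeta+2\gamma_*\dot\zeta+\Omega^2\zeta=\xi^TQ-\xi^Ty-\ell\,m^Tz .
\]
So $\Omega'\dot\zeta=\operatorname{Im}\big(s_0\cJ[\xi^TQ-\xi^Ty-\ell\,m^Tz]\big)$. The last two terms contribute $O(Z)$. Using \eqref{eq:J} for the first, and noting that $Q$ is real, we obtain
\begin{equation}\label{eq:mode}
\dot\zeta(t)=\frac{\xi^Tu_0}{\Omega'}e^{-\gamma_*t}\sin(\Omega't)+O(\Omega^{-2}+\Delta).
\end{equation}

On the other hand, the numbers $1/b^\circ+e_{\mathrm{os}}-\omega_i(t)$, $i\in\cN$, are nonnegative, and their $m^\circ$-weighted mean is at most $e^{-\beta^\circ t}/b^\circ+\Delta$. Each is therefore at most $C(e^{-\beta^\circ t}+\Delta)$. Since $m^T\xi=0$, the same bound holds for $|\dot\zeta|$. By \eqref{eq:mode}, there is a constant $C_1\ge1$ such that, whenever $|\sin(\Omega't)|=1$,
\[
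\Omega^{-1}e^{-\gamma_*t}\le C_1\big(e^{-\beta^\circ t}+\Delta+\Omega^{-2}\big).
\]
Take the first such $t$ after $t_0:=\ln(2C_1\Omega)/(\beta^\circ-\gamma_*)$. Then $t\le t_0+\pi/\Omega'$, and $C_1e^{-\beta^\circ t}$ is at most half of the left side. Thus
\[
\Delta+\Omega^{-2}\ge c\,\Omega^{-1-\gamma_*/(\beta^\circ-\gamma_*)}=c\,\Omega^{-2\kappa_*}.
\]
Since $\kappa_*<1$, this proves (b).

\emph{Part (c).} We return to the notation of Section~III. Here $\hat g_\cI(0)=\hat g_\cG(0)<d_\cI$ and $\omega_*=1/b^\circ$. As $\Phi=0$, Lemma~\ref{lem:rip} applies for all $t$. Fix $\nu>0$ smaller than $\gamma$, $\beta^\circ$, $\alpha$, and every $1/\tau_i$. Because $\gs=0$, \eqref{eq:parts} gives $\one^Ty=O(\nt x)=O(\mu^2R)$. Since $e^{\nu t}R(t)$ is nondecreasing, \eqref{eq:slow2} and Lemma~\ref{lem:rip} yield
\[
w=e^{-\beta^\circ t}/b^\circ+O(\mu^2R),\qquad v=O(\delta R).
\]
The other entries of $z$ are lags of $w-v_i$ with rates larger than $\nu$. Hence $R\le Ce^{-\nu t}+C\delta R$, and so $R\le Ce^{-\nu t}$. Thus all frequencies converge to $1/b^\circ$, and $e_{\mathrm{tr}}\le C\mu^2=o(\lambda^{-\kappa_*})$. Part (b) now gives the claim.
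\end{proof}

\begin{rem}[Scope of the lower bound]
Part (b) allows arbitrary inverter frequency signals. It therefore covers nonlinear and centralized controllers, even those that know the network and the step in advance. Together with (a), it shows that the best worst-case tracking error subject to $e_{\mathrm{os}}=0$ is $\lambda^{-\kappa_*+o(1)}$. The exponent does not depend on the turbines or on the number of inverters. We do not claim that the endpoint $\kappa=\kappa_*$ is attained.
\end{rem}

\section{Numerical Illustrations}

We evaluate the formulas, without simulation, for two generators and one inverter. Let $(m_1,m_2)=(10,6)$, $(\tau_1,\tau_2)=(8,4)$, $r_{\mathrm t,1}^{-1}=r_{\mathrm t,2}^{-1}=3$, and $a^\circ=b^\circ=20$. For two generators, \eqref{eq:gstar} becomes
\[
2\gamma_*=\frac{d_1m_2^2+d_2m_1^2}{m_1m_2(m_1+m_2)}.
\]
The dampings $(d_1,d_2)=(1,1)$ give $\kappa_*=120/223\approx0.54$, whereas $(d_1,d_2)=(10,3)$ give $\kappa_*=16/21\approx0.76$. Damping at the generators thus improves the worst-case exponent, which additional inverters cannot do.

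For $(d_1,d_2)=(1,1)$, the single inverter
\[
\hat h_3(s)=\Big(4s+42-\frac{30}{24s+1}\Big)^{-1}
\]
satisfies \eqref{eq:one} for $\lambda\ge64$, so Theorem~\ref{thm:main} applies once $\lambda\ge\max\{64,\lambda_0\}$. It gives $a=20$ and, for linear governors, $S(\omega)=20\omega$. No single lag can meet the matching condition of~\cite{source} here, since $\tau_1\ne\tau_2$.

\section{Conclusions and Future Work}

When the inverter filters dominate the turbine impulse responses by a slowly decaying margin, admissible steps produce no Nadir at any bus of a sufficiently tightly connected network. One inverter suffices, and the guarantee survives nonlinear power flows, line losses, and governor deadbands. In the linear model with lightly damped generators, exact matching does not give this guarantee. There, the worst-case departure from first-order behavior must be at least of order $\lambda^{-\kappa_*}$, and a local control achieves every smaller exponent.

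Three questions remain: (i) obtaining practical values for the threshold $\lambda_0$, which we have not evaluated and which depends on the bus data, including $n$; (ii) closing the $\lambda^{o(1)}$ gap in Theorem~\ref{thm:opt} and treating the case $2\gamma_*\ge\beta^\circ$; (iii) including voltage dynamics, line dynamics, and inverter power limits.

\end{document}
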